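# ADAPTIVE ESTIMATION UNDER LOGARITHMIC β-MIXING AND FINITE VARIANCE VIA MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

A regression function is to be estimated from data whose design points may depend on the past errors, as in an autoregression. Baraud, Comte and Viennet proved an oracle inequality for the quadratic risk when the errors have a moment of order larger than 6 and the β-mixing coefficients decay like $q^{-\theta}$ with $\theta>12$. We obtain this inequality, with the same leading constants, for a modified penalized least-squares estimator under much weaker conditions. The errors need only be martingale differences with bounded conditional variance, and the mixing coefficients need only be $O((\ln q)^{-\kappa})$ for some $\kappa>1$. No localized basis and no upper bound on the design density are required. The logarithmic scale is exact: over a class of Gaussian examples, the risk $\sigma^2D/n$ is attainable in dimension $D$ if and only if the mixing rate is $O(1/\ln q)$.

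*AMS subject classifications.* Primary 62G08; secondary 62M10, 62C20.

*Key words and phrases.* Model selection, oracle inequality, autoregression, absolute regularity, heavy tails, Brascamp–Lieb inequality.

## 1. Introduction

Suppose that we observe $n$ pairs $(X_i,Y_i)\in\mathbb R^k\times\mathbb R$ with

$$Y_i=f(X_i)+\varepsilon_i, \tag{1.1}$$

and wish to estimate $f$ on a compact set $A$. The $X_i$ have a common law $\mu$. Given the past, each error is centered and has variance at most $\sigma^2$, a known number. The design may react to earlier errors. The basic example is the autoregression, where $X_{i+1}=Y_i$. The loss is measured by $\|t\|_n^2=n^{-1}\sum_i t^2(X_i)$.

Let $\{S_m\}$ be linear spaces of dimensions $D_m$, and let $f_m$ be the $\mathbb L^2(\mu)$-projection of $f\mathbf 1_A$ onto $S_m$. Following Mallows (1973), Barron, Birgé and Massart (1999) and Baraud (2000), one looks for an estimator $\tilde f$ that balances bias and variance as well as the best model does. For dependent data, the main theorem of Baraud, Comte and Viennet (2001a), referred to below as BCV, shows that a penalized least-squares estimator satisfies, for $x>\rho>1$,

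$$\mathbb E\|f\mathbf 1_A-\tilde f\|_n^2\le\Big(\frac{x+\rho}{x-\rho}\Big)^2\inf_m\Big[\|f\mathbf 1_A-f_m\|_\mu^2+2x^3\frac{\sigma^2D_m}{n}\Big]+\frac Rn . \tag{1.2}$$

Their errors are i.i.d. with a moment of order $p>6$. If the mixing coefficients $\beta_q$ are of order $q^{-\theta}$, they need $\theta>12$ and $p>6\theta/(\theta-12)$. The density of $\mu$ must be bounded above and below on $A$. Dimensions beyond $\sqrt n$ require a localized basis.

Later work has relaxed other aspects of the problem. Baraud, Comte and Viennet (2001b) treat richer collections with sub-Gaussian errors. Asin and Johannes (2017) obtain adaptive series estimators when the mixing coefficients decrease fast enough. Ziemann and Tu (2022) and Ziemann, Tu, Pappas and Matni (2024) remove the mixing time from the leading term of the error of least squares on a single class. The latter paper still needs a block length $q$, small compared with $n$, for which $(n/q)\beta_q$ is small.

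Another line of work uses only the martingale structure. Delattre and Gaïffas (2011) obtain random pointwise rates in this way. The self-normalized bounds of Lai and Wei (1982) and Abbasi-Yadkori, Pál and Szepesvári (2011) hold for any predictable design, but they replace the dimension by a log-determinant, which costs a factor $\ln n$. Lattimore (2023) shows in continuous time that this loss is unavoidable in general. Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that, without regularization or assumptions on the design, no nontrivial bound of this type holds in dimension two or more.

We determine how much mixing is needed to avoid the logarithm. To our knowledge this has not been done before.

- Theorem 1 is an oracle inequality that assumes no mixing and no moment beyond the second. Dependence enters through one factor $1+u_n$, which we bound in terms of the $\beta_q$.
- It yields (1.2), even with $\rho=1$, as soon as $\beta_q=O((\ln q)^{-\kappa})$ for some $\kappa>1$. Dimensions up to $n^{1-o(1)}$ are allowed.
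- Theorem 2 shows that no estimator satisfies such an inequality under a mixing rate that is not $O(1/\ln q)$, even for Gaussian errors. At the rate $1/\ln q$ itself, the inequality holds with a larger constant if bounds on $f$ and on the density are known.

The proof in BCV rests on the equivalence of $\|\cdot\|_n$ and $\|\cdot\|_\mu$ on the models. A slowly mixing design can leave cells of a fine partition empty, so this equivalence is not available to us. We compare measures only on the level sets of functions in the models, as in the small-ball method of Koltchinskii and Mendelson (2015). This controls *truncated* $\mathbb L^2$-norms, with an error that is observable and can be put into the penalty.

The main new step is to construct, from the Brascamp–Lieb inequality, a prior whose entropy cost is such a truncated norm. We use it in a PAC-Bayesian argument; see Ziemann (2024) and Chugg and Ramdas (2025) for such arguments with martingales and other priors. Heavy tails are handled with the influence function of Catoni (2012) and with the smoothed directional estimates of Catoni and Giulini (2017).

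Section 2 defines the estimator and lists the assumptions. Section 3 gives applications, Section 4 the main theorem, and Section 5 the lower bound. Sections 6 to 10 contain the proofs.

## 2. The procedure and the assumptions

Let $\mathcal S_n$ be an $N$-dimensional linear space of bounded Borel functions vanishing outside $A$. Let $\{S_m,\ m\in\mathcal M_n\}$ be a finite family of nonzero subspaces, and fix numbers $D_m\ge\dim S_m$. We write $\|\cdot\|_\nu$ for the norm of $\mathbb L^2(\nu)$, $\|\cdot\|$ for that of $\mathbb L^2(A,dx)$, and $\mu_j$ for the empirical measure of $X_1,\dots,X_j$. For $y\in\mathbb R^n$ we put $\langle y,t\rangle_n=n^{-1}\sum_iy_it(X_i)$. The truncation of a real number is $[u]_c=\max(-c,\min(u,c))$.

Throughout, $\eta=10^{-3}$. The procedure uses $\sigma$, the constant $\Phi_0$ of $(\mathbf H_S)$ below, a number $x>1$, and a number $\omega$ such that

$$\omega\ge1/\eta,\qquad \omega^8N\le n. \tag{2.1}$$

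*The penalty.* Let $n_1=\lceil n/\omega^2\rceil$, $I_1=\{1,\dots,n_1\}$ and $I_2=\{n_1+1,\dots,n\}$. Define

$$\nu_1(du)=\frac{\Phi_0^2}{\omega}\mathbf 1_A(u)\,du,\qquad \nu_2=\nu_1+\mu_{n_1},\qquad |t|_*^2=\|t\|_n^2+\frac1n\|t\|_{\nu_1}^2 .$$

Let $\mathcal B$ be the class of sets $\{|t|>1\}$, $t\in\mathcal S_n$, and put

$$\hat\delta=\sup_{B\in\mathcal B}\max\big\{\nu_1(B)-2\eta\mu_n(B),\ \mu_{n_1}(B)-(1+\eta)\mu_n(B),\ \mu_n(B)-(1+\eta)\mu_{n_1}(B)\big\}. \tag{2.2}$$

Since $\emptyset\in\mathcal B$, we have $\hat\delta\ge0$. The penalty is

$$\mathrm{pen}(m)=10x\,\Lambda\,\frac{\sigma^2D_m}{n},\qquad \Lambda=1+\omega^4\hat\delta\ln n .$$

*The corrected responses.* To each pair $(m,m')$ we attach the following objects, omitting the pair from the notation:

$$S=S_m+S_{m'},\qquad d=D_m+D_{m'},\qquad \ell=\min(\omega,\sqrt d),\qquad r^2=\sigma^2\Lambda d/n,$$

$$\bar Y_i=[Y_i]_{\sigma\sqrt\ell},\qquad K_j(u)=\sup\{t^2(u):t\in S,\ \|t\|_{\nu_j}\le1\},\qquad k_i=K_j(X_i)\ \text{ for }i\in I_j .$$

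Let $\psi(u)=\mathrm{sign}(u)\ln(1+|u|+u^2/2)$, and let $\mathbb E_G$ denote integration with respect to a standard Gaussian variable $G$. For $t\in S$ we estimate $\langle f,t\rangle_n$ by

$$T(t)=\langle\bar Y,t\rangle_n+\frac{\sigma^2}{\eta n}\sum_{i=1}^n\mathbb E_G\,\psi\Big(\frac{\eta}{\sigma^2}(Y_i-\bar Y_i)\Big(t(X_i)+\sigma G\sqrt{\frac{k_i}{\eta n}}\Big)\Big).$$

The disagreement of a vector $y\in\mathbb R^n$ with these estimates is measured by

$$\chi(y)=\frac1r\sup_{t\in S,\ |t|_*\le r}|T(t)-\langle y,t\rangle_n|,\qquad \Gamma(y)=\max_{m,m'}\big(\chi(y)-1.55\,r\big)_+ .$$

Let $\tilde Y$ be any measurably chosen vector with $\Gamma(\tilde Y)\le\inf\Gamma+\sigma/\sqrt n$.

*The estimator.* The pair $(\hat m,\tilde f)$ minimizes, over $m\in\mathcal M_n$ and $t\in S_m$,

$$\frac1n\sum_{i=1}^n\big(\tilde Y_i-t(X_i)\big)^2+\frac1n\|t\|_{\nu_1}^2+\mathrm{pen}(m). \tag{2.3}$$

We use three assumptions.

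$(\mathbf H_X)$ The $X_i$ have a common law $\mu$, and $\mu(du)\ge h_0\,du$ on $A$ for some $h_0>0$.

$(\mathbf H_\varepsilon)$ For some filtration $(\mathcal F_i)$, $X_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, $\mathbb E[\varepsilon_i|\mathcal F_{i-1}]=0$ and $\mathbb E[\varepsilon_i^2|\mathcal F_{i-1}]\le\sigma^2$.

$(\mathbf H_S)$ For all $m,m'$ and $t\in S_m+S_{m'}$, $\ \|t\|_\infty^2\le\Phi_0^2\dim(S_m+S_{m'})\|t\|^2$.

Dependence is measured by

$$\beta_q=\max_{1\le i\le n-q}\beta\big(\sigma(X_1,\dots,X_i),\sigma(X_{i+q})\big),$$

with $\beta_q=0$ for $q\ge n$. Here $\beta(\cdot,\cdot)$ is the total variation distance between the joint law and the product of the marginals.

**Comments.** Assumption $(\mathbf H_S)$ is that of BCV, and $(\mathbf H_X)$ is the lower half of their condition on the density. Assumption $(\mathbf H_\varepsilon)$ holds when the errors are i.i.d. and $\varepsilon_i$ is independent of $(X_1,\dots,X_i,\varepsilon_1,\dots,\varepsilon_{i-1})$, which is how BCV use their independence assumption. Our $\beta_q$ are at most the usual mixing coefficients of $(X_i,Y_i)$.

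All the suprema above can be restricted to countable sets. For (2.2), note that $\mathbf 1_{|t_j|>1}\to\mathbf 1_{|t|>1}$ pointwise whenever $\|t_j-(1-1/j)t\|_\infty=o(1/j)$. Since $\Gamma$ is continuous, $\tilde Y$ can be chosen in $\mathbb Q^n$.

## 3. Examples

In this section $n\ge16$, $D_m=\dim S_m$ and $\omega=1000\ln\ln n$. We set $\tilde f=0$ if $\omega^8N>n$. The estimator thus uses no knowledge of $f$, $\mu$ or the mixing rate. The size of the collection is measured, here and later, by

$$\Sigma_n=\sum_{m\in\mathcal M_n}e^{-\Delta_m},\qquad\Delta_m=\eta^2\max\big(\sqrt{D_m},\,D_m/\omega\big).$$

This sum is bounded in $n$ when the number of models of dimension $D$ is at most polynomial in $D$.

### 3.1. Slowly mixing designs

**Proposition 1.** *Assume $(\mathbf H_X)$, $(\mathbf H_\varepsilon)$, $(\mathbf H_S)$, $\|f\mathbf 1_A\|_\infty<\infty$, and one of the following:*

*(i) $\beta_q\le Mq^{-\theta}$ for some $\theta>0$, and $N\le n/(\ln n)^a$ for some $a>1+1/\theta$;*

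*(ii) $\beta_q\le M(\ln eq)^{-\kappa}$ for some $\kappa>1$, and $N\le n^{1-1/\ln\ln n}$.*

*Then*

$$\mathbb E\|f\mathbf 1_A-\tilde f\|_n^2\le\Big(\frac{x+1}{x-1}\Big)^2\inf_{m\in\mathcal M_n}\Big[\|f\mathbf 1_A-f_m\|_\mu^2+2x^3\frac{\sigma^2D_m}n\Big]+R\,\frac{\ln^2(e+\Sigma_n)}n, \tag{3.1}$$

*where $R$ depends only on $x,\sigma,h_0,\Phi_0$, a bound on $\|f\mathbf 1_A\|_\infty$, and the constants in (i) or (ii).*

The hypotheses of Theorem 1 of BCV imply (i) with $\theta=12$ and $a=2$. Their bounds on lower moments of the loss have counterparts here by Jensen's inequality.

### 3.2. Autoregression with finite variance

Let $(Y_i)_{i\ge0}$ be a stationary solution of $Y_i=f(Y_{i-1})+\varepsilon_i$, where $|f(u)|\le c|u|+c'$ with $c<1$. The errors are i.i.d., centered and independent of $Y_0$, with a positive, bounded and continuous density. Take $A=[0,1]$.

**Proposition 2.** *If $\mathbb E\varepsilon_1^2\le\sigma^2$, then (3.1) holds, with $\Sigma_n$ bounded, for every nested family of distinct models satisfying $(\mathbf H_S)$ and $N\le n/\ln^2n$.*

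Proposition 1 of BCV requires a moment of order $p>6$. Our statement also covers trigonometric polynomials up to dimension $n/\ln^2n$.

### 3.3. Additive models

Let $A=[0,1]^k$ and $f(u)=c+\sum_{j=1}^kf^{(j)}(u_j)$ on $A$. For $m=(m_1,\dots,m_k)$, let $S_m$ consist of the sums $\sum_jt_j(u_j)$, where $t_j$ is a piecewise polynomial of degree less than $r_0$ on the regular partition with $2^{m_j}$ cells. We keep the $m$ such that $kr_02^{m_j}\le n^{1-1/\ln\ln n}$ for all $j$, and take $n$ large enough for this family to be nonempty.

**Proposition 3.** *Assume $(\mathbf H_\varepsilon)$, that $\mu$ has a density between $h_0>0$ and $h_1$ on $A$, and that $\beta_q\le M(\ln eq)^{-\kappa}$ with $\kappa>1$. Suppose that $\|f\mathbf 1_A\|_\infty\le L$ and that each $f^{(j)}$ lies in the Besov ball $\mathcal B_{\alpha_j,2,\infty}(L)$, with $0<\alpha_j<r_0$. Then, with $\alpha=\min_j\alpha_j$ and $C$ independent of $n$ and $f$,*

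$$\mathbb E\|f\mathbf 1_A-\tilde f\|_n^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

This is the minimax rate for independent data. For $k\ge2$, Proposition 5 of BCV obtains it under geometric mixing, $p>6$ and $\alpha>1/2$.

## 4. The main result

Put $b=\|f\mathbf 1_A\|_\infty^2/\sigma^2$ and $\gamma=(x+1)/(x-1)$.

**Theorem 1.** *Assume $(\mathbf H_X)$, $(\mathbf H_\varepsilon)$ and $(\mathbf H_S)$. Let $\omega$ satisfy (2.1) and*

$$\omega\ge\max\big(b,\ \Phi_0^2/(\eta h_0)\big). \tag{4.1}$$

*Set $u_n=\mathbb E\Lambda-1$. Then, for every $x>1$,*

$$\mathbb E\|f\mathbf 1_A-\tilde f\|_n^2\le\inf_{m\in\mathcal M_n}\Big[\gamma^2\|f\mathbf 1_A-f_m\|_\mu^2+20x\gamma(1+u_n)\frac{\sigma^2D_m}n\Big]+C(x)\frac{\sigma^2R_n}{n}, \tag{4.2}$$

*where $C(x)$ depends only on $x$ and $R_n=(1+u_n)b^4+\ln^2(e+\Sigma_n)$. Moreover $u_n\le\omega^4\ln n$, and for a numerical constant $C$,*

$$u_n\le C\omega^6\ln n\ \inf_{q\ge1}\Big[\beta_q+\frac{qN}{n}\ln\frac{en}{N}\Big]. \tag{4.3}$$

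**Comments.**

1. The minimum of $x^2\gamma$ over $x>1$ is attained at the golden ratio and exceeds 11. Hence
$$20x\gamma(1+u_n)\le2x^3\gamma^2\qquad\text{when }u_n\le1/10. \tag{4.4}$$
Both leading constants in (4.2) are then smaller than those in (1.2), for all $x>\rho>1$.

2. If bounds on $b$ and $1/h_0$ are known, $\omega$ can be a constant. Then $u_n$ stays bounded when $\beta_q=O(1/\ln q)$ and $N\le n^{1-a}$ for some $a>0$. Without any mixing, at most a factor $\ln n$ is lost.

3. Large collections are allowed. If $\sum_me^{-L_m}\le1$, the choice $D_m=\dim S_m+\omega L_m/\eta^2$ gives $\Sigma_n\le1$.

4. The result has some costs. The estimator is not the plain penalized least-squares estimator, and we make no claim that it can be computed efficiently. The remainder depends on $\|f\mathbf 1_A\|_\infty$ less favorably than in BCV. The numerical constants are chosen to keep the proof short, and they make (2.1) hold only for very large $n$. Correlated errors, which are the subject of Theorem 2 of BCV, are not covered.

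## 5. Optimality of Theorem 1

Let $(\bar\beta_q)_{q\ge1}$ be a nonincreasing sequence in $(0,1]$. For $J\ge1$, let $S^{(J)}$ be the space of piecewise affine functions on the regular partition of $[0,1]$ into $2J$ cells. Its dimension is $D=4J$. Consider all strictly stationary sequences $(X_i,Y_i)_{i\in\mathbb Z}$ obeying (1.1) such that:

- $f\in S^{(J)}$ and $\|f\|_\infty\le2\sigma$;
- $\varepsilon_i$ is $\mathcal N(0,\sigma^2)$ and independent of $(X_j,\varepsilon_{j-1})_{j\le i}$;
- $X_i$ takes values in $[0,1]$ and has a density between $1/2$ and $2$;
- the usual β-mixing coefficients of $(X_i,Y_i)$ are at most $\bar\beta_q$.

Let $\mathcal R(n,D)$ be the minimax value of $\mathbb E\|f-\hat f\|_n^2$ over this class.

**Theorem 2.** *There are numerical constants $c,c'>0$ such that, for $n\ge c'D$,*

$$\mathcal R(n,D)\ge c\,\frac{\sigma^2D}{n}\,\bar\beta_{2n}\ln\frac nD .$$

**Corollary 1.** *Fix $a\in(0,1)$. The bound $\mathcal R(n,D)=O(\sigma^2D/n)$ holds as $n\to\infty$, uniformly in $D\le n^{1-a}$, if and only if $\bar\beta_q=O(1/\ln q)$. If $\bar\beta_q=(\ln eq)^{-\kappa}$ with $0\le\kappa\le1$, then, uniformly in the same range,*

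$$\mathcal R(n,D)\asymp\frac{\sigma^2D}{n}(\ln n)^{1-\kappa}.$$

*Proof.* Apply Theorem 1 to the single model $S^{(J)}$, with $\Phi_0^2=2$, $h_0=1/2$, $\omega=4000$ and $q=\lceil n^{a/2}\rceil$. For large $n$ this gives $\mathcal R(n,D)\le C(1+\bar\beta_q\ln n)\sigma^2D/n$, and both upper bounds follow. If $\bar\beta_q\ln q$ is unbounded, then so is $\bar\beta_{2n}\ln n$, by monotonicity. Theorem 2 gives the remaining assertions. □

## 6. Proof of the propositions of Section 3

### 6.1. Proof of Proposition 1

The function $N\mapsto N\ln(en/N)$ increases on $[1,n]$. In case (i), take $q=\lceil(\ln n)^c\rceil$ with $1/\theta<c<a-1$. The right side of (4.3) is at most a constant times

$$\omega^6\big[(\ln n)^{1-c\theta}+(\ln n)^{1+c-a}\ln\ln n\big],$$

which tends to 0. In case (ii), take $q=\lceil n^{1/(2\ln\ln n)}\rceil$, which grows faster than every power of $\ln n$. The right side of (4.3) is $O(\omega^6(\ln\ln n)^\kappa(\ln n)^{1-\kappa})$, which also tends to 0.

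So there is $n_0$, depending only on the listed constants, beyond which (2.1) and (4.1) hold and $u_n\le1/10$. For $n\ge n_0$, (3.1) follows from (4.2) and (4.4).

Let $n<n_0$. If (2.1) fails, then $\tilde f=0$ and the risk is at most $b\sigma^2$. Otherwise the proof in Section 7 applies, once its three uses of (4.1) are replaced by the crude bounds

$$\nu_1\le(\Phi_0^2/h_0)\mu,\qquad\hat\delta\le1+\Phi_0^2/h_0,\qquad br\le b\sigma\sqrt{2\Lambda}.$$

In both cases the risk is at most a constant times $\ln^2(e+\Sigma_n)$. Since $n<n_0$, it suffices to enlarge $R$. □

### 6.2. Proof of Proposition 2

The stationary density is bounded below on $[0,1]$, and the chain is geometrically β-mixing. See Doukhan (1994) and Section 6.1 of BCV; these two facts use no higher moment of the errors. Assumption $(\mathbf H_\varepsilon)$ holds with $\mathcal F_i=\sigma(Y_0,\varepsilon_1,\dots,\varepsilon_i)$, and $\Sigma_n\le\sum_{D\ge1}e^{-\eta^2\sqrt D}$. Apply Proposition 1(i) with $\theta=a=2$. □

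### 6.3. Proof of Proposition 3

The family is closed under sums. The space $S_m$ is the orthogonal sum, in $\mathbb L^2(A,dx)$, of the constants and of $k$ spaces of centered functions of one variable. Using Legendre polynomials on each cell, we get for $t\in S_m$

$$\|t\|_\infty^2\le\Big(1+\sum_jr_0^22^{m_j}\Big)\|t\|^2.$$

Since $D_m\ge r_0\max_j2^{m_j}$, $(\mathbf H_S)$ holds with $\Phi_0^2=1+kr_0$, and $\Sigma_n$ is bounded. Piecewise polynomial approximation [DeVore and Lorentz (1993)] gives $\|f\mathbf 1_A-f_m\|_\mu^2\le Ch_1L^2\sum_j2^{-2\alpha_jm_j}$. For large $n$ the family contains an $m$ with $2^{m_j}\asymp n^{1/(2\alpha_j+1)}$ for every $j$. Apply Proposition 1(ii). □

## 7. Proof of Theorem 1

By scaling we take $\sigma=1$. The responses at points outside $A$ do not enter $T$. We may therefore multiply $Y_i$ and $\varepsilon_i$ by $\mathbf 1_A(X_i)$ and assume $f=f\mathbf 1_A$. We also write $f$ for the vector $(f(X_i))_{i\le n}$. Put $\varrho=2\Gamma(f)+n^{-1/2}$.

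**Claim 1.** *For every pair $(m,m')$ and every $t\in S_m+S_{m'}$,*

$$|\langle\tilde Y-f,t\rangle_n|\le(3.1\,r+\varrho)\,|t|_* .$$

*Proof.* By homogeneity we may assume $|t|_*=r$. The left side is then at most $r(\chi(\tilde Y)+\chi(f))$. Now use $\chi\le1.55\,r+\Gamma$ and $\Gamma(\tilde Y)\le\Gamma(f)+n^{-1/2}$. □

**Claim 2.** *Let $\mathcal L(t)=\|f-t\|_n^2+\|t\|_{\nu_1}^2/n$. For every $m$,*

$$\mathcal L(\tilde f)\le\gamma^2\mathcal L(f_m)+\gamma\big(2\,\mathrm{pen}(m)+26x\varrho^2\big).$$

*Proof.* Put $y=\mathcal L(\tilde f)^{1/2}$ and $z=\mathcal L(f_m)^{1/2}$. The triangle inequality in $\mathbb L^2(\mu_n)\oplus\mathbb L^2(\nu_1/n)$ gives $|\tilde f-f_m|_*\le y+z$. Let $r$ be attached to the pair $(m,\hat m)$. By (2.3) and Claim 1,

$$\begin{aligned}y^2&\le z^2+2(3.1r+\varrho)(y+z)+\mathrm{pen}(m)-\mathrm{pen}(\hat m)\\&\le z^2+x^{-1}(y+z)^2+x(3.1r+\varrho)^2+\mathrm{pen}(m)-\mathrm{pen}(\hat m).\end{aligned}$$

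We have $(3.1r+\varrho)^2\le10r^2+26\varrho^2$ and $10xr^2=\mathrm{pen}(m)+\mathrm{pen}(\hat m)$. Also

$$x^{-1}(y+z)^2\le\frac{2y^2}{x+1}+\frac{2z^2}{x-1}.$$

Therefore $y^2/\gamma\le\gamma z^2+2\,\mathrm{pen}(m)+26x\varrho^2$. □

**Claim 3.** *For a numerical constant $C$, $\ \mathbb E\varrho^2\le CR_n/n$.*

The proof relies on the following deviation bound, established in Section 8. It makes no assumption on the law of the design.

**Proposition 4.** *Assume $(\mathbf H_\varepsilon)$ with $\sigma=1$, $(\mathbf H_S)$ and (2.1). For each pair $(m,m')$ there is a random variable $V_{m,m'}\ge0$ with $\mathbb P(V_{m,m'}>y)\le6e^{-y}$ for $y\ge0$, such that*

$$\chi(f)\le\Big(\frac32+21\eta+b\mathbf 1_{\ell<b}\Big)r+\frac{6\ell\,V_{m,m'}}{\eta nr}.$$

*Proof of Claim 3.* Let $V^*=\max_{m,m'}(V_{m,m'}-\Delta_m-\Delta_{m'})_+$. Then $\mathbb P(V^*>y)\le6\Sigma_n^2e^{-y}$, so $\mathbb E(V^*)^2\le C\ln^2(e+\Sigma_n)$.

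The definitions give $\ell(\Delta_m+\Delta_{m'})\le2\eta^2d\le2\eta^2nr^2$ and $\ell/(nr)\le n^{-1/2}$. Since $\omega\ge b$, the inequality $\ell<b$ forces $\sqrt d<b$, hence $br\le b^2\sqrt{\Lambda/n}$. As $3/2+33\eta\le1.55$, Proposition 4 yields

$$\Gamma(f)\le n^{-1/2}\big(b^2\sqrt\Lambda+6V^*/\eta\big).$$

Squaring and taking expectations proves the claim. □

By (4.1), $\nu_1\le\eta\mu$. Thus $\|f_m\|_{\nu_1}^2\le\|f\|_\mu^2\le b$ and $\mathbb E\mathcal L(f_m)\le\|f-f_m\|_\mu^2+b/n$. Taking expectations in Claim 2 and using Claim 3 proves (4.2), because $b\le R_n$. The bounds on $u_n$ follow from the next result, proved in Section 9.

**Proposition 5.** *Under $(\mathbf H_X)$, (2.1) and (4.1), we have $\hat\delta\le1$ and, for every integer $q\ge1$,*

$$\mathbb E\hat\delta\le C\Big[\beta_q+\omega^2\frac{qN}n\ln\frac{en}N\Big].$$

This completes the proof of Theorem 1. □

## 8. Proof of Proposition 4

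Fix the pair $(m,m')$ and put $\mathcal D=nr^2=d\Lambda$. By $(\mathbf H_S)$,

$$K_2\le K_1\le\omega\dim S\le\omega\min(d,N). \tag{8.1}$$

In Steps 1 and 2, fix $j\in\{1,2\}$ and write $\nu=\nu_j$, $K=K_j$ and $D=\dim S$. Let $\varphi=(\varphi_1,\dots,\varphi_D)$ be the $\mathbb L^2(\nu)$-orthonormal basis obtained by Gram–Schmidt from a fixed basis of $S$. Put $t_\theta=\langle\theta,\varphi\rangle$ for $\theta\in\mathbb R^D$. Then $K=|\varphi|^2$ and $\int K\,d\nu=D$. Integrals involving $1/\sqrt K$ are taken over $\{K>0\}$.

**Step 1.** *If $g$ is a positive continuous probability density on $\mathbb R$, then*

$$\varpi(\theta)=\exp\int K\ln g\big(t_\theta/\sqrt K\big)\,d\nu$$

*satisfies $\int_{\mathbb R^D}\varpi(\theta)\,d\theta\le1$.*

This is a continuous form of the geometric Brascamp–Lieb inequality [Ball (1989), Barthe (2004)]. We include the transportation proof, whose method is due to Barthe (1998).

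*Proof.* Let $\Upsilon$ be the increasing map that sends $g$ to the standard Gaussian law, so that $g=(2\pi)^{-1/2}e^{-\Upsilon^2/2}\Upsilon'$. Define

$$F(\theta)=\int\sqrt K\,\Upsilon\big(t_\theta/\sqrt K\big)\,\varphi\,d\nu\in\mathbb R^D .$$

Bessel's inequality gives $|F(\theta)|^2\le\int K\,\Upsilon^2(t_\theta/\sqrt K)\,d\nu$. The Jacobian matrix of $F$ is $\int a\,\varphi\varphi^\top d\nu$, with $a=\Upsilon'(t_\theta/\sqrt K)$. Since $|t_\theta|/\sqrt K\le|\theta|$, the function $a$ is bounded away from 0 and infinity. The Jacobian is thus positive definite, and $F$ is injective.

By the Cauchy–Binet formula, for every bounded $a$,

$$\det\int a\,\varphi\varphi^\top d\nu=\int\prod_{l=1}^Da(z_l)\,P(dz),\qquad P(dz)=\frac{\det^2(\varphi_i(z_l))_{i,l}}{D!}\,\nu^{\otimes D}(dz).$$

Taking $a=1$ shows that $P$ is a probability. Taking $a=1+\epsilon h$ and differentiating at $\epsilon=0$ shows that $\int\sum_lh(z_l)\,dP=\int hK\,d\nu$. Jensen's inequality now gives $\det F'(\theta)\ge\exp\int K\ln a\,d\nu$. Hence

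$$\varpi(\theta)\le(2\pi)^{-D/2}e^{-|F(\theta)|^2/2}\det F'(\theta),$$

and a change of variables concludes. □

**Step 2.** *Let $v>0$ be deterministic. For $i\in I_j$, let $H_i$ be an $\mathcal F_i$-measurable continuous random function on $\mathbb R$, of at most quadratic growth. Assume that $\mathbb E[e^{H_i(u)}|\mathcal F_{i-1}]\le1$ for every $\mathcal F_{i-1}$-measurable $u$. Then there is a variable $V$ with $\mathbb Ee^V\le1$ such that, for all $t\in S$,*

$$\sum_{i\in I_j}\mathbb E_GH_i\big(t(X_i)+G\sqrt{vk_i}\big)\le V+\mathcal K_j(t,v),$$

*where*

$$\mathcal K_j(t,v)=\frac{2d}n+\frac{\|t\|_{\nu_j}^2}{2n^2v}+\int\min\Big(\frac{t^2}{2v},\,2K_j\ln n\Big)d\nu_j .$$

*Proof.* Use Step 1 with $g$ the density of $(1-\frac1n)\mathcal N(0,v)+\frac1n\mathcal N(0,n^2v)$. Set

$$V=\ln\int\exp\Big(\sum_{i\in I_j}H_i(t_\theta(X_i))\Big)\varpi(\theta)\,d\theta .$$

Both $\varphi$ and $\varpi$ are deterministic if $j=1$, and $\mathcal F_{n_1}$-measurable if $j=2$. Successive conditioning and Fubini's theorem therefore give $\mathbb Ee^V\le1$.

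Let $t=t_\theta$, and let $\phi$ be the density of $\mathcal N(\theta,vI_D)$. By Jensen's inequality, the sum to be bounded is at most $V+\int\phi\ln(\phi/\varpi)$. Bounding $g$ below by each of its two components gives, for real $u$,

$$-\mathbb E_G\ln g(u+\sqrt vG)\le\frac12\ln(2\pi ev)+\frac2n+\frac{u^2}{2n^2v}+\min\Big(\frac{u^2}{2v},\,2\ln n\Big).$$

Take $u=t/\sqrt K$ and integrate with respect to $K\,d\nu$. This bounds $-\int\phi\ln\varpi$. The first term cancels with $\int\phi\ln\phi=-\frac D2\ln(2\pi ev)$, and the others sum to at most $\mathcal K_j(t,v)$. □

**Step 3.** *For $t\in S$ with $|t|_*\le r$ and every $v>0$,*

$$\mathcal K(t,v):=\mathcal K_1(t,v)+\mathcal K_2(t,v)\le(1+6\eta)\frac{\mathcal D}{2nv}+\frac{6\mathcal D}{\omega^3}. \tag{8.2}$$

*Moreover,*

$$\frac1n\sum_{i=1}^nk_i\le(1+5\eta)\mathcal D. \tag{8.3}$$

*Proof.* For $t\in\mathcal S_n$ and $M>0$, we have $\min(t^2,M)=\int_0^M\mathbf 1_{t^2>y}\,dy$, and each set $\{t^2>y\}$ belongs to $\mathcal B$. The three comparisons in (2.2) therefore extend to the function $\min(t^2,M)$, with error $M\hat\delta$.

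Since $\nu_1+\nu_2=2\nu_1+\mu_{n_1}$, the first two comparisons and (8.1) bound the sum of the two truncated integrals by

$$(1+5\eta)\frac{r^2}{2v}+6\omega d\hat\delta\ln n .$$

Next, $\|t\|_{\nu_1}^2+\|t\|_{\nu_2}^2\le2n|t|_*^2$, so the two middle terms contribute at most $r^2/(nv)\le\eta r^2/(2v)$. Finally $4d/n+6\omega d\hat\delta\ln n\le6\mathcal D/\omega^3$. This proves (8.2).

For (8.3), the indices in $I_1$ contribute at most $\omega dn_1/n\le2\eta d$. For $I_2$, let $\xi=t_\theta$, where $\theta$ is a standard Gaussian vector and the basis is that of $\nu_2$. Then $\xi(u)\sim\mathcal N(0,K_2(u))$. Take $M=\omega^2d$. From $\min(y^2,M)\ge y^2-y^4/(4M)$ and (8.1), we get $\mathbb E_\theta\min(\xi^2,M)\ge(1-\eta)K_2$. The third comparison in (2.2) gives

$$(1-\eta)\int K_2\,d\mu_n\le(1+\eta)\,\mathbb E_\theta\|\xi\|_{\nu_2}^2+M\hat\delta\le(1+\eta)d+\omega^2d\hat\delta .$$

Thus $\int K_2\,d\mu_n\le(1+3\eta)\mathcal D$, and (8.3) follows. □

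**Step 4.** *Decomposition of the error.* Write $\mathbb E_{i-1}$ for conditional expectation given $\mathcal F_{i-1}$, and set

$$W_i=Y_i-\bar Y_i,\quad w_i=\mathbb E_{i-1}W_i,\quad\bar\varepsilon_i=\bar Y_i-\mathbb E_{i-1}\bar Y_i,\quad a_i=\mathbb E_{i-1}W_i^2,\quad c_i=\mathbb E_{i-1}\bar\varepsilon_i^2 .$$

If $\ell\ge b$, then $|\varepsilon_i|=|\bar Y_i-f(X_i)|+|W_i|$. In all cases $|Y_i|=|\bar Y_i|+|W_i|$. Consequently

$$a_i+c_i\le1+b',\qquad b'=b\mathbf 1_{\ell<b}. \tag{8.4}$$

We smooth at two scales, $v=1/(\eta n)$ and $v'=\ell/(\eta^2n)\ge v$. The second scale keeps the truncation level $\ell$ out of the leading term. With $\tau=1/(2\sqrt\ell)$, define

$$s(u)=u-[u]_\tau,\qquad g_i(u)=\mathbb E_G\big[u+G\sqrt{(v'-v)k_i}\big]_\tau .$$

The function $g_i$ is $\mathcal F_{i-1}$-measurable, odd and 1-Lipschitz, so $|g_i(u)|\le\min(|u|,\tau)$. Consider

$$\begin{aligned}H_i^{(1)}(u)&=\psi(\eta W_iu)-\eta w_iu-\tfrac12\eta^2a_iu^2,\\H_i^{(2)}(u)&=\eta\bar\varepsilon_ig_i(u)-\tfrac12(1+\eta)\eta^2c_iu^2,\\H_i^{(3)}(u)&=\frac\eta\ell\Big(\bar\varepsilon_is(u)-\frac\eta2s^2(u)\Big).\end{aligned}$$

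Each family satisfies the hypothesis of Step 2:

- For $H^{(1)}$, use $e^{\psi(y)}\le1+y+y^2/2$.
- For $H^{(2)}$, use $|\bar\varepsilon_ig_i|\le1$ and $e^y\le1+y+(1+\eta)y^2/2$ for $|y|\le\eta$.
- For $H^{(3)}$, use Hoeffding's lemma, as $\bar Y_i$ lies in an interval of length $2\sqrt\ell$.

Apply Step 2 on $I_1$ and on $I_2$, with variance $v$ for the first two families and $v'$ for the third. Let $V_{m,m'}$ be the positive part of the largest of the six resulting variables. Markov's inequality gives the required tail bound.

Now fix $t\in S$ with $|t|_*\le r$. Put $U_i=t(X_i)+G\sqrt{vk_i}$ and $U_i'=t(X_i)+G\sqrt{v'k_i}$. Gaussian variances add, so

$$t(X_i)=\mathbb E_Gg_i(U_i)+\mathbb E_Gs(U_i').$$

Since $f(X_i)=\mathbb E_{i-1}\bar Y_i+w_i$, we obtain

$$n\big(T(t)-\langle f,t\rangle_n\big)=\frac1\eta\sum_i\mathbb E_G\big(H_i^{(1)}+H_i^{(2)}\big)(U_i)+\frac\ell\eta\sum_i\mathbb E_GH_i^{(3)}(U_i')+Q_1+Q_2, \tag{8.5}$$

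where

$$Q_1=\frac\eta2\sum_i\big(a_i+(1+\eta)c_i\big)\big(t^2(X_i)+vk_i\big),\qquad Q_2=\frac\eta2\sum_i\mathbb E_Gs^2(U_i').$$

By Step 2 and (8.2), and because $\ell\le\omega$ and $1/\omega\le\eta$, the two sums in (8.5) total at most

$$\frac2\eta\mathcal K(t,v)+\frac\ell\eta\mathcal K(t,v')+\frac{6\ell}\eta V_{m,m'}\le(1+7\eta)\mathcal D+7\eta\mathcal D+\frac{6\ell}\eta V_{m,m'}.$$

By (8.3), (8.4) and $\sum_it^2(X_i)\le\mathcal D$,

$$Q_1\le\tfrac12(1+\eta)(1+b')(1+6\eta)\mathcal D\le\big(\tfrac12+4\eta+b'\big)\mathcal D .$$

The function $s$ is 1-Lipschitz and $|s(y)|\le y^2/(4\tau)$. Hence

$$\mathbb E_Gs^2(U_i')\le2t^2(X_i)+\frac{3\ell^3k_i^2}{2\eta^4n^2}\le2t^2(X_i)+\frac{2k_i}n,$$

where we used $\ell^3k_i/\eta^4\le\omega^8N\le n$. By (8.3), $Q_2\le3\eta\mathcal D$. Altogether,

$$n\big(T(t)-\langle f,t\rangle_n\big)\le\big(\tfrac32+21\eta+b'\big)\mathcal D+\frac{6\ell}\eta V_{m,m'}.$$

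The left side is odd in $t$, so the bound holds for its absolute value. Dividing by $nr$ proves Proposition 4. □

## 9. Proof of Proposition 5

Since $\nu_1\le\eta\mu$, we have $\hat\delta\le1$. Let $\vartheta=\eta/3$ and, for $j\in\{n_1,n\}$,

$$\delta_j=\sup_{B\in\mathcal B}\max\big\{\mu(B)-(1+\vartheta)\mu_j(B),\ \mu_j(B)-(1+\vartheta)\mu(B)\big\}\in[0,1].$$

As $(1+\vartheta)^2\le1+\eta$, we have $\hat\delta\le2(\delta_{n_1}+\delta_n)$. Since $j\ge n/\omega^2$, it suffices to prove

$$\mathbb E\delta_j\le2\beta_q+\frac4\vartheta\,\frac{qN}j\ln\frac{4en}N. \tag{9.1}$$

This is trivial if $qN>j$. Otherwise, split $\{1,\dots,j\}$ into its $q$ residue classes modulo $q$. Each class has some size $l\ge N$. By convexity, $\delta_j$ is at most the average, with weights $l/j$, of the same quantity computed on each class.

Fix a class. By Berbee's (1979) lemma, applied successively as in Viennet (1997), its variables can be coupled with i.i.d. variables $X_1^*,\dots,X_l^*$ of law $\mu$, each differing from the original with probability at most $\beta_q$. This replacement costs at most $2\beta_q$ in expectation.

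Let $\mu^*$ be the empirical measure of the $X_i^*$, and $\mu'$ that of an independent copy $(X_i')$. By Jensen's inequality, each of the two one-sided suprema has expectation at most

$$E=\mathbb E\sup_{B\in\mathcal B}\big(\mu'(B)-(1+\vartheta)\mu^*(B)\big).$$

We bound $E$ by symmetrization with an offset, as in Liang, Rakhlin and Sridharan (2015). Write

$$\mu'-(1+\vartheta)\mu^*=(1+\vartheta/2)(\mu'-\mu^*)-(\vartheta/2)(\mu'+\mu^*).$$

With $e_i(B)=\mathbf 1_B(X_i')-\mathbf 1_B(X_i^*)$ and independent random signs $\epsilon_i$,

$$lE\le\mathbb E\sup_{B\in\mathcal B}\Xi(B),\qquad\Xi(B)=\sum_{i=1}^l\Big[\Big(1+\frac\vartheta2\Big)\epsilon_ie_i(B)-\frac\vartheta2e_i^2(B)\Big].$$

Given the two samples, $\mathbb E_\epsilon\exp(\vartheta\,\Xi(B)/2)\le1$, because $(1+\vartheta/2)^2\le2$.

The half-spaces $\{y\in\mathbb R^N:\langle\theta,y\rangle>1\}$ have Vapnik–Chervonenkis dimension at most $N$. Evaluate a basis of $\mathcal S_n$ at the $2l$ sample points, and apply Sauer's lemma to the resulting vectors and their opposites. This shows that $(e_i(B))_{i\le l}$ takes at most $(4el/N)^N$ values. Therefore $lE\le(2/\vartheta)N\ln(4en/N)$. Summing over the two sides and the $q$ classes gives (9.1). □

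## 10. Proof of Theorem 2

Take $\sigma=1$. The design will usually be i.i.d. uniform. During rare episodes it searches for a zero of $f$ in each cell by a Robbins–Monro recursion. The sum of the $f^2(X_i)$ along such a search grows logarithmically, as shown by Lai and Robbins (1979), yet the responses look almost like pure noise. The use of a design that tracks the current estimate is also close to Lattimore (2023). The additional work here is to obtain stationarity, a bounded density and a prescribed mixing rate.

Let $t_0=10^4$, $t_1=\lfloor\sqrt{n/J}\rfloor$, $M=t_1-t_0$ and $p=\bar\beta_{2n}/(4n)$. For $c'$ large enough, $t_1\ge t_0^2$, $JM\le n/2$, and

$$L:=\sum_{t=t_0}^{t_1-1}\frac1t\ge\frac12\ln t_1\ge\frac14\ln\frac nD .$$

**Step 1.** *The process.* Give each of the $J$ cells in $[0,1/2)$ an affine coordinate $z\in[-1,1)$. Let $(\varepsilon_i,G_i,U_i,B_i)_{i\in\mathbb Z}$ be i.i.d. inputs with independent coordinates. The first two are standard Gaussian, $U_i$ is uniform on $[0,1]$, and $B_i$ is Bernoulli$(p)$. Call $i$ *marked* if $B_i=1$. The *age* of $i$ is the least $a\ge0$ such that $i-a$ is marked.

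- If the age is at least $2n$, set $X_i=U_i$.
- If the age is $n+(j-1)M+t-t_0$, with $1\le j\le J$ and $t_0\le t<t_1$, call $i$ step $t$ of the search in cell $j$, and write $Y_{(t)}$ for its response. The search starts from $Z_{t_0}=G_{i'}/t_0$, where $i'$ is its first time, and continues by
$$Z_{t+1}=Z_t-\frac{Y_{(t)}}{t+1}.$$
If $|Z_t|<1$, then $X_i$ is the point of cell $j$ with coordinate $Z_t$. Otherwise $X_i=(1+U_i)/2$.
- For all other ages, set $X_i=(1+U_i)/2$.

For each $f$, the pair $(X_i,Y_i)$ is a fixed function of the inputs at times $i-2n+1,\dots,i$. The sequence is thus stationary, and its mixing coefficients vanish for $q\ge2n$. The errors have the required independence.

For $q<2n$, recompute the process at positive times after replacing the inputs at times $i\le0$ by an independent copy. The result is independent of the past. It agrees with the original unless one of the two copies has a mark in $\{-2n+2,\dots,0\}$. The mixing coefficient is therefore at most $4np=\bar\beta_{2n}\le\bar\beta_q$.

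The density of $X_i$ is at least $(1-p)^{2n}\ge1/2$ on $[0,1]$, and at most 2 on $[1/2,1]$. Each given age has probability at most $p$. At step $t$, the variable $Z_t$ has an independent Gaussian summand of standard deviation $1/t$. So in each of the first $J$ cells the density is at most

$$1+Mp\,\frac{4Jt_1}{\sqrt{2\pi}}\le1+2pn\le\frac32 .$$

**Step 2.** *Reduction to one cell.* Draw $f$ at random as follows. It vanishes on $[1/2,1]$. Independently in each of the other cells, it equals 0 with probability $1/2$, and otherwise equals $z-\zeta\mathbf 1_{|\zeta|\le1}$ with $\zeta\sim\mathcal N(0,1/t_0)$. By Step 1, every such $f$ gives a process in the class of Section 5.

Let $\mathcal E$ be the event that the last mark up to time $n$ lies in $\{-n+1,\dots,-\lceil n/2\rceil\}$. Then

$$\mathbb P(\mathcal E)\ge\lfloor n/2\rfloor p(1-p)^{2n}\ge\bar\beta_{2n}/24 .$$

On $\mathcal E$, the sample contains one complete search in each of the $J$ cells, and all other design points lie in $[1/2,1]$.

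Fix a cell. Condition on the marks, assumed to be in $\mathcal E$, on all the $U_i$, on the inputs outside the search in this cell, and on $f$ in the other cells. The values of an estimator $\hat f$ at the $M$ design points of the search then form a vector $\hat a$, which is a function of

$$O=(Z_{t_0},Y_{(t_0)},\dots,Y_{(t_1-1)}).$$

We show that the conditional Bayes risk of $\hat a$, for the sum of squared errors, is at least $L/256$.

**Step 3.** *The bound in one cell.* Let $P$ be the law of $O$ when $f=0$ in the cell. Under $P$ the responses are i.i.d. $\mathcal N(0,1)$ and independent of $Z_{t_0}$. Let $Q'$ be the law of $(\zeta,O)$ in the other case.

We compare $Q'$ with a Gaussian law $Q$. Under $Q$, the variable $Z_{t_0}$ keeps its law, $\zeta$ given $Z_{t_0}$ is $\mathcal N(Z_{t_0},1/t_0)$, and $Y_{(t)}$ is always $Z_t-\zeta$ plus a standard Gaussian error. Let

$$\mathcal G=\{|\zeta|\le1,\ \max_t|Z_t|<1\}.$$

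The two laws of $(\zeta,Z_{t_0})$ are within $t_0^{-1/2}$ in total variation, and the two recursions agree on $\mathcal G$. Hence $Q'(\mathcal A)\ge Q(\mathcal A)-t_0^{-1/2}$ for every event $\mathcal A\subset\mathcal G$.

Under $Q$, induction on $t$ shows that the law of $\zeta$ given $Z_{t_0}$ and the responses before step $t$ is $\mathcal N(Z_t,1/t)$. So the $Y_{(t)}$ are independent $\mathcal N(0,1+1/t)$ variables, independent of $Z_{t_0}$. This has three consequences.

1. The Kullback divergence of the $Q$-law of $O$ from $P$ is at most $\sum_t1/(4t^2)\le1/(2t_0)$. By Pinsker's inequality, their total variation distance is at most $t_0^{-1/2}/2$.
2. The sequence $(Z_t)$ is a centered martingale. Its variance and that of $\zeta$ are at most $2/t_0$. The inequalities of Doob and Chebyshev give $Q(\mathcal G^c)\le4/t_0$.
3. The vector $a=(Z_t-\zeta)_t$ is centered Gaussian with $\mathbb E|a|^2=L$, so $\mathbb E|a|^4\le3L^2$. The Paley–Zygmund inequality gives $Q(|a|^2\ge L/2)\ge1/12$.

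Let $\mathcal C=\{|\hat a|^2<L/8\}$. When $f=0$ in the cell, the loss is at least $L/8$ on $\mathcal C^c$. In the other case, on $\mathcal C\cap\mathcal G\cap\{|a|^2\ge L/2\}$, the loss equals $|\hat a-a|^2\ge L/8$. The conditional Bayes risk is thus at least

$$\frac L{16}\Big[P(\mathcal C^c)+\frac1{12}-Q(\mathcal C^c)-\frac4{t_0}-\frac1{\sqrt{t_0}}\Big]\ge\frac L{16}\Big[\frac1{12}-\frac4{t_0}-\frac3{2\sqrt{t_0}}\Big]\ge\frac L{256}.$$

Summing over the $J$ cells gives $\mathcal R(n,D)\ge\mathbb P(\mathcal E)JL/(256n)$, which proves Theorem 2. □

## REFERENCES

ABBASI-YADKORI, Y., PÁL, D. and SZEPESVÁRI, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

ASIN, N. and JOHANNES, J. (2017). Adaptive nonparametric estimation in the presence of dependence. *J. Nonparametr. Stat.* **29**, 694–730.

BALL, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* **1376**, 251–260.

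BARAUD, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467–493.

BARAUD, Y., COMTE, F. and VIENNET, G. (2001a). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* **29**, 839–875.

BARAUD, Y., COMTE, F. and VIENNET, G. (2001b). Model selection for (auto-)regression with dependent data. *ESAIM Probab. Statist.* **5**, 33–49.

BARRON, A., BIRGÉ, L. and MASSART, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

BARTHE, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* **134**, 335–361.

BARTHE, F. (2004). A continuous version of the Brascamp–Lieb inequalities. *Lecture Notes in Math.* **1850**, 53–63.

BERBEE, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Math. Centre Tracts **112**, Amsterdam.

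CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

CATONI, O. and GIULINI, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

CHEN, F., QIAN, J., RAKHLIN, A. and ZHIVOTOVSKIY, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

CHUGG, B. and RAMDAS, A. (2025). A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483.

DELATTRE, S. and GAÏFFAS, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121**, 2899–2924.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer.

DOUKHAN, P. (1994). *Mixing: Properties and Examples.* Springer.

KOLTCHINSKII, V. and MENDELSON, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, 12991–13008.

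LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7**, 1196–1221.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10**, 154–166.

LATTIMORE, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proc. Mach. Learn. Res.* **195**, 2095–2113.

LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. Mach. Learn. Res.* **40**.

MALLOWS, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

VIENNET, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107**, 467–492.

ZIEMANN, I. (2024). A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949.

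ZIEMANN, I. and TU, S. (2022). Learning with little mixing. *Adv. Neural Inf. Process. Syst.* **35**.

ZIEMANN, I., TU, S., PAPPAS, G. J. and MATNI, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
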